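# A Simpler Analysis of Boosting with Diverse Base Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the bound of Dasgupta and Long on the generalization error of Boost-by-Majority, which applies when some of the base classifiers are better than chance and err independently. The proof bounds the probability that the algorithm selects a fixed sequence of base classifiers, and then takes a union bound over sequences. It also slightly improves the dependence on the confidence parameter.

## 1 Introduction

A boosting algorithm [9, 5] builds a voting classifier one voter at a time, using the mistakes of earlier voters to decide which examples matter when the next one is chosen. Its generalization is often explained through margins [10]. Dasgupta and Long [4] gave another explanation, based on diversity. Suppose that a pool of $n$ base classifiers includes $k$ that err independently, each with probability at most $\frac12-\gamma_*$. They showed that, for constant $\gamma_*$, Freund's Boost-by-Majority algorithm [5], trained on $m$ examples, has error

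$$e^{-\Omega(k)}+O\left(\frac{k^{3/2}\log\frac{nk}{\delta}}{m}\right)$$

with probability $1-\delta$, whatever the rest of the pool contains.

Their proof studies the distribution of the examples that pass the algorithm's filter in each round. It separates the rounds according to whether the normalizing constant of this distribution exceeds a threshold. If it does, a change of measure shows that some base classifier has an edge, a Chernoff bound shows that many examples pass the filter, and uniform convergence on those examples shows that the selected classifier also has an edge. The other rounds are charged to the final error. Two further lemmas are imported from [5].

We ask instead how likely it is that a *fixed* sequence of $k$ base classifiers is selected. Fixing the sequence fixes all of the filters. Each member of the sequence must then do at least as well as its best competitor on its own part of the data, and these are independent events. One exponential moment bounds their probabilities, and we sum over the $n^k$ sequences. There are no filtered distributions, no threshold, no change of measure, no count of accepted examples, and no conditioning on earlier rounds. Apart from elementary inequalities, only the Hoeffding bound is used without proof.

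The theorem in [4] is stated with first term $e^{-c_1k}$. The bound derived there contains $(3k/\gamma_*)e^{-\gamma_*^2k/2}$, so it takes the stated form only once $k$ is large in terms of $\gamma_*$. We cover every $k$. Part (b) of Lemma 4 serves only this purpose.

Several ingredients are borrowed. The potential function, Lemma 1, and the order of the weight bound in Lemma 2 are Freund's [5]. We prove that bound by the standard argument for the total influence of a monotone function (see [8]). Averaging over the good classifiers is as in [4]. Comparing an empirical risk minimizer with its best competitor through an exponential moment is a standard route to fast rates (see [7, 11]), and the union bound is that of Occam's Razor [3].

The closest later analysis we know is by Beygelzimer, Kale and Luo [2]. For an online version of Boost-by-Majority, under an online weak learning assumption, they too use unnormalized weights and charge each round in proportion to its largest weight. Barutcuoglu, Long and Servedio [1] studied diverse base classifiers with a different, one-pass algorithm.

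## 2 Preliminaries

### 2.1 The main model

Let $\mathcal X$ be countable, and let $H$ be a set of $n$ functions from $\mathcal X$ to $\{-1,1\}$. The examples $(x_1,y_1),\dots,(x_m,y_m)$ are drawn independently from a distribution $\mathbb P$ on $\mathcal X\times\{-1,1\}$.

Here is Boost-by-Majority as specified in [4]. Its parameters are $T$ and $\alpha$, and we write $p=\frac12+\alpha$ and $q=\frac12-\alpha$.

- Split the indices of the examples into consecutive bins $S_0,\dots,S_{T-1}$. For $t\le T-2$, bin $t$ has size $\left\lfloor \frac{m}{2\sqrt{T(T-1-t)}}\right\rfloor$. The last bin takes the rest.
- In round $t=0,\dots,T-1$:
  - Give an example on which exactly $r$ of $h_0,\dots,h_{t-1}$ are correct the weight
  $$w_t(r)=\binom{T-t-1}{\lfloor T/2\rfloor-r}\,p^{\lfloor T/2\rfloor-r}\,q^{\lceil T/2\rceil-t-1+r},$$
  where out-of-range binomial coefficients are zero. Put $w_{t,\max}=\max_r w_t(r)$.
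  - For each $i\in S_t$, draw an independent uniform $u_i\in[0,1]$. Accept example $i$ if $u_i$ is at most its weight divided by $w_{t,\max}$.
  - Let $h_t\in H$ be correct on as many of the accepted examples of $S_t$ as possible.
- Return the majority vote of $h_0,\dots,h_{T-1}$.

Ties, both in the choice of $h_t$ and in the vote, may be broken arbitrarily.

### 2.2 Correctness functions

For $h\in H$, let $r_h(x,y)$ be $1$ if $h(x)=y$ and $0$ otherwise. We regard $r_h$ as a random variable under $\mathbb P$.

We use the Hoeffding bound [6] in the following form: if $F$ is the average of $k$ independent $\{0,1\}$-valued random variables and $s\ge0$, then $\Pr(F\le \mathbf EF-s)\le e^{-2s^2k}$.

### 2.3 Main result

**Theorem 1.** *For each $\gamma_*\in(0,\frac12]$ there are $c_1,c_2>0$, depending only on $\gamma_*$, with the following property. Let $H^*\subseteq H$ have $k\ge1$ elements. Suppose that the variables $r_h$, $h\in H^*$, are mutually independent under $\mathbb P$, each with mean at least $\frac12+\gamma_*$. Then for all $m\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Boost-by-Majority with $T=k$ and $\alpha=\gamma_*/8$ returns a classifier $\hat h$ with*

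$$\mathbb P(\hat h(x)\ne y)\le e^{-c_1k}+\frac{c_2\sqrt k\,\ln(n^k/\delta)}{m}.$$

Since $\ln(n^k/\delta)\le k\ln(nk/\delta)$, this implies Theorem 1 of [4].

## 3 Some Lemmas

From now on $T=k$ and $\alpha=\gamma_*/8\le\frac1{16}$.

Fix any sequence $g=(g_0,\dots,g_{k-1})\in H^k$. The following definitions depend on $g$, but not on the training data. Draw $(x,y)$ from $\mathbb P$ and, independently, toss independent coins $b_0,\dots,b_{k-1}\in\{0,1\}$, each with mean $p$. For $0\le t\le k$, let

$$R_t=\sum_{s<t}r_{g_s},\qquad B_t=\sum_{s\ge t}b_s,\qquad \Phi_t=\Pr(R_t+B_t\le k/2).$$

Thus $\Phi_t$ is the probability that the vote is wrong or tied when the voters from position $t$ onward are replaced by coins. In particular, the majority vote of $g$ has error at most $\Phi_k$.

For $t<k$, the algorithm's weights are the probabilities

$$w_t(r)=\Pr(r+B_{t+1}=\lfloor k/2\rfloor). \tag{1}$$

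Put $W_t=w_t(R_t)\in[0,1]$ and $Z_t=\mathbf E W_t$. Let

$$\Phi_{t+1}^h=\Pr(R_t+r_h+B_{t+1}\le k/2)$$

be the value that $\Phi_{t+1}$ would have if $g_t$ were replaced by $h$.

**Lemma 1.** *For all $t<k$ and $h\in H$, $\ \Phi_{t+1}^h=\Phi_t+\mathbf E[W_t(p-r_h)]$.*

*Proof.* By (1), for every integer $r$ and each $b\in\{0,1\}$,

$$\Pr(r+b+B_{t+1}\le k/2)=\Pr(r+B_{t+1}\le k/2)-b\,w_t(r).$$

Apply this with $r=R_t$, once with $b=r_h$ and once with $b=b_t$. Take expectations and subtract. □

Next we check that every bin is large relative to the weights of its round.

**Lemma 2.** *If $m\ge2k$, then $|S_t|/w_{t,\max}\ge m/(5\sqrt k)$ for all $t<k$.*

*Proof.* Let $j$ be an integer. Changing one of the $k-t$ coins in $B_t$ from $0$ to $1$ raises the indicator $\mathbf 1\{B_t>j\}$ exactly when the others sum to $j$. So each of these coins has covariance $pq\Pr(B_{t+1}=j)$ with the indicator. By Cauchy–Schwarz,

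$$(k-t)\,pq\,\Pr(B_{t+1}=j)=\mathrm{Cov}\big(B_t,\mathbf 1\{B_t>j\}\big)\le\tfrac12\sqrt{(k-t)pq}.$$

Since $pq\ge\frac4{25}$, (1) gives $w_{t,\max}\le \frac{5}{4\sqrt{k-t}}$.

It remains to see that $|S_t|\ge \frac{m}{4\sqrt{k(k-t)}}$. For $t\le k-2$, this holds because $\lfloor z\rfloor\ge z/2$ when $z\ge1$. The last bin has at least $\frac m{2\sqrt k}$ elements, because $\sum_{j=1}^{k-1}j^{-1/2}\le2\sqrt k-1$. □

We measure how far $g$ is from choosing the best voter in each round. For a parameter $\lambda\in(0,1]$, define

$$\Delta_t=\Phi_{t+1}-\min_{h\in H}\Phi_{t+1}^h\ \ge 0,\qquad D(g)=\sum_{t=0}^{k-1}(\Delta_t-\lambda Z_t).$$

The next lemma is the only step that involves the random training data.

**Lemma 3.** *Fix $\lambda\in(0,1]$, and let $m\ge2k$. With probability at least $1-\delta$, the sequence selected by the algorithm satisfies*

$$D(h_0,\dots,h_{k-1})\le\frac{5\sqrt k\,\ln(n^k/\delta)}{\lambda m}.$$

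*Proof.* Let $N=m/(5\sqrt k)$. We show that, for each fixed $g\in H^k$,

$$\Pr(\text{the algorithm selects }g)\le e^{-\lambda N D(g)}. \tag{2}$$

Each sequence that violates the claimed bound is then selected with probability at most $\delta/n^k$, and the lemma follows from a union bound.

Let $g_t^*\in H$ minimize $\Phi_{t+1}^h$. By Lemma 1, $\Delta_t=\mathbf E[W_t(r_{g_t^*}-r_{g_t})]$. For $i\in S_t$, put

$$a_i=\mathbf 1\left\{u_i\le \frac{W_t(x_i,y_i)}{w_{t,\max}}\right\},\qquad X_i=a_i\big(r_{g_t}(x_i,y_i)-r_{g_t^*}(x_i,y_i)\big).$$

Because $g$ is fixed, $X_1,\dots,X_m$ are independent. For $i\in S_t$ they satisfy

$$|X_i|\le1,\qquad \mathbf EX_i=-\frac{\Delta_t}{w_{t,\max}},\qquad \mathbf EX_i^2\le\mathbf Ea_i=\frac{Z_t}{w_{t,\max}}.$$

If the algorithm selects $g$, then the $a_i$ indicate the examples it accepts, and $g_t$ does at least as well as $g_t^*$ on those of round $t$. Hence $\sum_{i\in S_t}X_i\ge0$ for every $t$. By Markov's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$,

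$$\Pr\Big(\sum_{i\in S_t}X_i\ge0\Big)\le\prod_{i\in S_t}\mathbf Ee^{\lambda X_i}\le\exp\left(-\lambda\,\frac{|S_t|}{w_{t,\max}}\,(\Delta_t-\lambda Z_t)\right).$$

This probability is therefore at most $e^{-\lambda N(\Delta_t-\lambda Z_t)}$: by Lemma 2 if $\Delta_t\ge\lambda Z_t$, and because probabilities are at most $1$ otherwise. The bins are disjoint, so these $k$ events are independent. Multiplying gives (2). □

## 4 Proof of Theorem 1

It remains to show that a sequence with small $D(g)$ votes accurately.

**Lemma 4.** *Under the hypotheses of Theorem 1, every $g\in H^k$ satisfies the following.*

*(a) If $\lambda\le\alpha$, then $\Phi_k\le(k+1)e^{-2\alpha^2k}+D(g)$.*

*(b) If $\lambda\le(2k+2)^{-k-1}$, then $\Phi_k\le1-\lambda k+D(g)$.*

*Proof.* (a) Let $F=\frac1k\sum_{h\in H^*}r_h$, so that $\mathbf EF\ge p+7\alpha$. A minimum over $H$ is at most an average over $H^*$, so Lemma 1 gives

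$$
\begin{aligned}
\Phi_{t+1}-\Phi_t-(\Delta_t-\lambda Z_t)&=\min_{h\in H}\mathbf E[W_t(p+\lambda-r_h)]\\
&\le\mathbf E[W_t(p+\alpha-F)]\\
&\le\mathbb P(F<p+\alpha).
\end{aligned}
$$

The last step uses $0\le W_t\le1$ and $p+\alpha-F\le1$. By the Hoeffding bound, $\mathbb P(F<p+\alpha)$ and $\Phi_0$ are each at most $e^{-2\alpha^2k}$. Summing over $t$ proves (a).

(b) Fix $t<k$, let $V$ be the event $R_t+B_t>k/2$, and put $v=1-\Phi_{t+1}+\Delta_t$. Replacing the coin $b_t$ by a correct voter cannot spoil a correct vote. Hence, for every $h\in H$,

$$\Pr(V\text{ and }r_h=1)\le1-\Phi_{t+1}^h\le v.$$

If $V$ occurs, then either one of $g_0,\dots,g_{t-1}$ is correct or $B_t>k/2$. The first case contributes at most $tv$ to $\Pr(V)$. The event $B_t>k/2$ implies $V$ and is independent of $(x,y)$, so taking any $h\in H^*$ above gives $\frac12\Pr(B_t>k/2)\le v$. Therefore $1-\Phi_t=\Pr(V)\le(t+2)v\le(k+1)v$, that is,

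$$1-\Phi_{t+1}\ge\frac{1-\Phi_t}{k+1}-\Delta_t.$$

Starting from $1-\Phi_0\ge2^{-k}$, and using $\Delta_t\ge0$ and $Z_t\le1$, we obtain

$$1-\Phi_k\ge(2k+2)^{-k}-\sum_t\Delta_t\ge2\lambda k-\big(D(g)+\lambda k\big),$$

which is (b). □

To finish, choose $k_0\ge1$ so that $k+1\le e^{\alpha^2k}$ for all $k>k_0$. Set

$$\lambda=\min\{\alpha^2,(2k_0+2)^{-k_0-1}\},\qquad c_1=\lambda,\qquad c_2=5/\lambda.$$

These depend only on $\gamma_*$. By Lemma 4(a) if $k>k_0$, and by Lemma 4(b) otherwise, the majority vote of every $g\in H^k$ has error at most

$$e^{-\lambda k}+D(g).$$

For $m\ge2k$, the theorem now follows from Lemma 3. If $m<2k$ and $n\ge2$, the claimed bound exceeds $1$. If $n=1$, then $k=1$ and the output is the one good classifier, whose error is at most $\frac12\le e^{-\lambda}$. □

## 5 Conclusion

We have derived the theorem of Dasgupta and Long from a single estimate, (2), of the probability that Boost-by-Majority selects a given sequence of voters.

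The tiny value of $\lambda$ above is needed only to write the first term as $e^{-c_1k}$ for every $k$. Taking $\lambda=\alpha$ in Lemmas 3 and 4(a) gives, with probability at least $1-\delta$, the explicit bound

$$\mathbb P(\hat h(x)\ne y)\le(k+1)e^{-\gamma_*^2k/32}+\frac{40\sqrt k\,\big(k\ln n+\ln\frac1\delta\big)}{\gamma_*m}.$$

The corresponding second term in [4] is of order $k^{3/2}\log(nk/\delta)/(\gamma_*^2m)$.

The proof of Lemma 3 needs only that $a_i$ lies in $[0,1]$ and has mean $W_t/w_{t,\max}$ given example $i$. Theorem 1 therefore also holds if $h_t$ maximizes the weighted accuracy on $S_t$, with no rejection step. (The analogous fact in the online setting is noted in [2].) This relies on the small weights of Boost-by-Majority, and does not address the difficulty with AdaBoost discussed in [4].
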